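# A Short Proof of Local Stability for a Momentum-based Controller for Humanoid Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many torque-controlled humanoids balance by regulating their momentum, and use the remaining actuation to hold a posture. Nava, Romano, Nori and Pucci designed a controller of this kind and proved local asymptotic stability for a robot with one foot rigidly fixed, given zero desired momentum, positive definite gains and a rank condition at the desired posture. This paper gives a simpler proof under the same hypotheses. Every mode of the linearized closed loop either carries momentum or lies in the subspace governed by the postural task. In both cases, its eigenvalue solves the scalar equation of a damped oscillator. No explicit linearized matrices, Lyapunov function or invariance principle are needed. The argument also covers several rigid contacts, under the corresponding rank condition.

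## I. INTRODUCTION

A humanoid robot can alter its momentum only through the wrenches that it exchanges with the environment. Many balancing controllers therefore choose the contact wrenches first, and then compute joint torques that produce them [1], [2]. Since the momentum has only six components, a *postural task* of lower priority takes care of the remaining motions, known as the *zero dynamics*.

The stability of this arrangement is not automatic. Nava, Romano, Nori and Pucci [3] observed diverging joint errors in simulation, and modified both the momentum feedback and the postural gains. Their main result [3, Lemma 2] is that the modified law, with zero desired momentum, locally stabilizes a nonsingular posture of a robot standing on one foot. Their proof solves for the joint accelerations and computes the matrices of the linearized system. It then constructs a quadratic Lyapunov function with two purpose-built weights, and concludes by LaSalle's principle.

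The explicit linearization was later used for gain tuning, also with several contacts [4]. That work and the subsequent papers [5], [6] refer to [3] for the stability of the zero dynamics, and claim it for one foot. We know of no other proof.

Two classical ideas suggest a shorter route. In the control of redundant manipulators, one separates the task dynamics from the null-space dynamics and examines them in order of priority [7], [8]. In vibration theory, one locates an eigenvalue of a second-order system by multiplying its equation by the conjugate eigenvector [9].

The contribution of this paper is to show that these ideas reduce the result of [3] to a single scalar quadratic equation. We keep the closed loop as two equations, one per task, and read the eigenvalues from them directly. From [3] we take the controller, the observation that its integral term is a function of the posture, and the use of linearization. None of the lemmas of [3] is invoked.

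Section II sets up the model and the control law. Section III states the result and compares the two proofs. Section IV treats several contacts, and Section V concludes. The proofs are given in the Appendices.

## II. BACKGROUND

### A. Notation

- $m$ is the robot's mass, $p_c$ its center of mass, and $g$ the magnitude of gravity. The third inertial axis points upwards, and $e_3\in\mathbb R^6$ is the third canonical vector.
- $1_n$ is the identity matrix, $A^\dagger$ is the Moore–Penrose pseudoinverse of $A$, and $w^*$ is the conjugate transpose of $w$.
- A real matrix $D$ is positive definite if $x^\top Dx>0$ for all real $x\ne0$. Then $\operatorname{Re}(w^*Dw)>0$ for all complex $w\neq0$. If $D$ is also symmetric, $w^*Dw$ is real.

### B. Modelling

The robot is a floating-base system of rigid links with joint angles $q_j\in\mathbb R^n$. Its velocity is $\nu=(\mathrm v_b,\dot q_j)\in\mathbb R^{6+n}$, where the base velocity $\mathrm v_b$ is specified below.

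**Assumption 1.** *There is exactly one contact, and it holds the position and orientation of one foot constant.*

The equations of motion are

$$M\dot\nu+h=B\tau+J^\top f,\qquad J\nu=0. \tag{1}$$

Here $M$ is the symmetric positive definite mass matrix, and $h=(h_b,h_j)$ collects the Coriolis and gravity terms. The joint torques $\tau$ enter through $B=(0_{n\times6},1_n)^\top$. The foot Jacobian is $J=[\,J_b\ \ J_j\,]$, and $f\in\mathbb R^6$ is the contact wrench. Since the foot is fixed, $(q_j,\dot q_j)$ determines the state of the robot, and $M$, $h$, $J$ depend smoothly on it.

### C. Block-Diagonal Form of the Mass Matrix

The controller is written in centroidal coordinates [3], [10], whose properties we derive here. Let $H\in\mathbb R^6$ consist of the linear momentum $m\dot p_c$ and the angular momentum about $p_c$. Let $M_b$ be the $6\times6$ inertia at $p_c$ of the robot with locked joints, and set $\mathrm v_b:=M_b^{-1}H$.

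Then $(\mathrm v_b,0)$ is a rigid motion with twist $\mathrm v_b$, while $(0,\dot q_j)$ has zero momentum. In the kinetic-energy inner product, the product of a rigid motion with any velocity is the twist of the former times the momentum of the latter. The two parts are therefore orthogonal:

$$M=\operatorname{diag}(M_b,M_j). \tag{2}$$

The block $J_b$ transports a rigid twist from $p_c$ to the foot, so it is invertible. The Newton–Euler law reads

$$\dot H=J_b^\top f-mge_3, \tag{3}$$

and the constraint $J\nu=0$ gives

$$H=J_G(q_j)\,\dot q_j,\qquad J_G:=-M_bJ_b^{-1}J_j. \tag{4}$$

We write $J_G^L$ and $J_G^\omega$ for the first and last three rows of $J_G$.

### D. The Momentum-based Control Strategy

Fix a desired posture $q_j^d$, and define

$$\tilde q:=q_j-q_j^d,\qquad \Lambda:=J_jM_j^{-1},\qquad N:=1_n-\Lambda^\dagger\Lambda .$$

Thus $N$ is the orthogonal projector onto $\ker\Lambda$. For zero desired momentum, the control law of [3, Eqs. (15), (22), (23)] is

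$$f^d=J_b^{-\top}\big(mge_3-K_pH-K_iI\big), \tag{5a}$$

$$\tau=\Lambda^\dagger\big(JM^{-1}(h-J^\top f^d)-\dot J\nu\big)+N\tau_0, \tag{5b}$$

$$\tau_0=h_j-J_j^\top f^d-\bar K_pNM_j\tilde q-\bar K_dNM_j\dot q_j, \tag{5c}$$

$$\dot I=\begin{bmatrix}J_G^L(q_j)\\ J_G^\omega(q_j^d)\end{bmatrix}\dot q_j. \tag{5d}$$

The vector $f^d$ is the commanded wrench. The gains $K_p,K_i\in\mathbb R^{6\times6}$ and $\bar K_p,\bar K_d\in\mathbb R^{n\times n}$ are constant.

Because $J_G^L\dot q_j=m\dot p_c$, Eq. (5d) integrates to $I=\phi(q_j)+c$, where $c$ is a constant and

$$\phi(q_j):=\begin{bmatrix}m\big(p_c(q_j)-p_c(q_j^d)\big)\\ J_G^\omega(q_j^d)\,\tilde q\end{bmatrix}=J_G(q_j^d)\,\tilde q+O(|\tilde q|^2). \tag{6}$$

## III. STABILITY ANALYSIS

The following is the main result of [3], with exponential convergence made explicit.

**Lemma 1.** *Let Assumption 1 hold, let $n\ge6$, and let $\Lambda$ have full row rank at $q_j^d$. Let $K_p$, $K_i$, $\bar K_p$ be symmetric positive definite, and let $\bar K_d$ be positive definite. Apply the control law (5), initialized so that $I=\phi(q_j)$. Then $(q_j,\dot q_j)=(q_j^d,0)$ is a locally exponentially stable, hence asymptotically stable, equilibrium of the constrained closed loop system.*

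Appendix A contains the proof. Its key point is that the postural projector leaves a motion without momentum intact:

$$J_Gv=0\quad\Longrightarrow\quad NM_jv=M_jv. \tag{7}$$

Indeed, $J_Gv=0$ gives $\Lambda M_jv=J_jv=0$ by (4). A mode that escapes the momentum task is therefore damped by the postural task.

This observation replaces most of the proof in [3]. There is no need to compute the joint accelerations or the linearized stiffness and damping matrices. The Lyapunov weights, their positivity, the cancellation in the derivative of the Lyapunov function, and LaSalle's principle all disappear.

The only stability theorem that we use is Lyapunov's indirect method, on which [3] also relies [11, Thm. 4.7 and Cor. 4.3]: *an equilibrium of a continuously differentiable vector field is locally exponentially stable if all eigenvalues of the Jacobian there have negative real part, and is unstable if one has positive real part.*

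**Remark 1.** Lemma 1 spells out two conventions that are implicit in [3].

- The statement in [3] presupposes that $(q_j^d,0)$ is an equilibrium. By (8a) below, this forces $K_ic=0$, which is the initialization $I=\phi(q_j)$.
- The symmetry of $\bar K_p$ is used in the Lyapunov computation of [3], and is stated in [4]. Remark 2 shows that the result is false without it.

## IV. EXTENSION TO MULTIPLE CONTACTS

The case of several contacts is left open in [3]. Suppose that $n_c$ link frames have constant position and orientation. Stack their Jacobians in $J$ and their wrenches in $f\in\mathbb R^{6n_c}$, so that $J_b$ has full column rank. Use the first contact to express the base pose in terms of $q_j$, and let $\mathcal C\subset\mathbb R^n$ be the set of postures compatible with all the contacts.

Following [4], set $J_G:=-M_bJ_b^\dagger J_j$, and replace (5a) by any choice of $f^d$ such that

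$$J_b^\top f^d=mge_3-K_pH-K_iI.$$

**Lemma 2.** *Let $q_j^d\in\mathcal C$, and let $\Lambda$ have rank $6n_c$ at $q_j^d$. With the gains and the initialization of Lemma 1, $(q_j^d,0)$ is a locally exponentially stable equilibrium of the closed loop system on the states that satisfy the contact constraints.*

Appendix B checks that the proof of Lemma 1 carries over.

## V. CONCLUSIONS AND FUTURE WORKS

With rigid contacts, zero desired momentum and a full-rank $\Lambda$, the local stability of the controller of [3] follows from the implication (7) and a scalar quadratic equation. As in [3], the model is exact and the contacts are assumed to hold. The size of the region of attraction, time-varying references and contact switching remain to be studied.

## APPENDIX A: PROOF OF LEMMA 1

We work near $q_j^d$, where $\Lambda$ has full row rank. There $\Lambda^\dagger$ and $N$ are smooth, and $\Lambda\Lambda^\dagger$ is the identity.

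*1) One equation per task.* Substituting $\dot\nu$ from (1) into $J\dot\nu+\dot J\nu=0$, and using (2), gives

$$\Lambda\tau=JM^{-1}(h-J^\top f)-\dot J\nu .$$

By (5b), the same equality holds with $f^d$ in place of $f$. Since $J$ has full row rank, $JM^{-1}J^\top$ is invertible, and so $f=f^d$. Then (3) and (5a) yield

$$\dot H+K_pH+K_iI=0. \tag{8a}$$

The last $n$ rows of (1) are $M_j\ddot q_j+h_j-J_j^\top f^d=\tau$, so $\ddot q_j$ is a smooth function of $(q_j,\dot q_j)$. Multiplying these rows by $N$, and using $N\tau=N\tau_0$ and (5c), we get

$$N\big(M_j\ddot q_j+\bar K_dNM_j\dot q_j+\bar K_pNM_j\tilde q\big)=0. \tag{8b}$$

At $(q_j^d,0)$, Eqs. (8) say that $J_G\ddot q_j=0$ and $NM_j\ddot q_j=0$. Hence $\ddot q_j=0$ by (7), and this point is an equilibrium.

*2) Linearization.* From now on, all matrices are evaluated at $q_j^d$. By (4) and (6), the first-order parts of $I$, $H$, $\dot H$ are $J_G\tilde q$, $J_G\dot q_j$, $J_G\ddot q_j$. Linearizing (8b) only freezes its matrices, since $\tilde q$, $\dot q_j$, $\ddot q_j$ vanish at the equilibrium.

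Let $\lambda$ be an eigenvalue of the linearized closed loop. That system then has a solution $\tilde q=e^{\lambda t}v$ with $v\in\mathbb C^n\setminus\{0\}$, and the linearized Eqs. (8) give

$$(\lambda^21_6+\lambda K_p+K_i)\,J_Gv=0, \tag{9a}$$

$$N(\lambda^21_n+\lambda\bar K_dN+\bar K_pN)\,M_jv=0. \tag{9b}$$

*3) Location of the eigenvalues.* There are two cases.

- If $J_Gv\ne0$, set $w:=J_Gv$ and $(D,K):=(K_p,K_i)$, and use (9a).
- If $J_Gv=0$, set $w:=M_jv$ and $(D,K):=(\bar K_d,\bar K_p)$, and use (9b). Here $Nw=w$ by (7), and so $w^*N=w^*$.

In both cases $w\neq0$, and multiplying the equation on the left by $w^*$ gives

$$\lambda^2|w|^2+\lambda\,w^*Dw+w^*Kw=0 .$$

As $w^*Kw$ is real and positive, $\lambda\ne0$. Dividing by $\lambda$ and taking real parts, we obtain

$$\Big(|w|^2+\frac{w^*Kw}{|\lambda|^2}\Big)\operatorname{Re}\lambda=-\operatorname{Re}(w^*Dw)<0 .$$

Thus $\operatorname{Re}\lambda<0$, and Lyapunov's indirect method completes the proof. ∎

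**Remark 2.** To see that the symmetry of $\bar K_p$ cannot be dropped, let $n\ge8$. Choose orthonormal $u_1,u_2\in\ker\Lambda(q_j^d)$, and take the positive definite gains

$$\bar K_d=1_n,\qquad \bar K_p=2\cdot1_n+6\,(u_2u_1^\top-u_1u_2^\top).$$

The vector $w=u_1+\mathrm iu_2$ satisfies $\bar K_pw=(2-6\mathrm i)w$. Hence $v=M_j^{-1}w$ and $\lambda=1+2\mathrm i$ solve (9). By (7), the linearized Eqs. (8) determine the acceleration uniquely. So $\lambda$ is an eigenvalue of the linearized closed loop, and the equilibrium is unstable.

## APPENDIX B: PROOF OF LEMMA 2

Since $J_j=\Lambda M_j$ has full row rank, so does $J$. Near the desired configuration, the contacts therefore define a smooth manifold with tangent space $\ker J$. The first contact identifies this manifold with a neighborhood of $q_j^d$ in $\mathcal C$.

A vector $v$ is tangent to $\mathcal C$ exactly when $J_jv$ lies in the range of $J_b$. In that case

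$$J_jv=J_bJ_b^\dagger J_jv=-J_bM_b^{-1}J_Gv,$$

so (7) holds for tangent vectors. The relations $H=J_G\dot q_j$ and (6) also remain valid along $\mathcal C$, and the derivation of (8) is unchanged.

Two admissible accelerations at the same state differ by a tangent vector. If both satisfy (8), their difference is annihilated by $J_G$ and by $NM_j$, so it vanishes by (7). The closed loop is thus independent of the choice of $f^d$, as was shown by direct computation in [4]. It is smooth, because the pseudoinverse choice of $f^d$ is smooth. At $(q_j^d,0)$ the acceleration is itself tangent, and it vanishes as before.

Finally, take local coordinates $q_j=\psi(s)$ on $\mathcal C$ with $\psi(0)=q_j^d$. To first order, $\tilde q$, $\dot q_j$, $\ddot q_j$ are the images of $s$, $\dot s$, $\ddot s$ under the injective derivative of $\psi$ at $0$. Each eigenvalue of the linearized closed loop therefore satisfies (9) with a nonzero complex tangent vector $v$. Step 3 of Appendix A now applies without change. ∎
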